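\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\title{Consistent Feature Selection for Deep Neural Networks\\
of Arbitrary Size in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinh and Ho proved that the Adaptive Group Lasso, with Group Lasso as its base
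estimator, recovers the significant inputs of a deep neural network. In their
theorem the network is analytic and fixed, the number $p$ of features is fixed,
and the data are generated by the network itself. Later guarantees for penalized
networks in growing dimension impose curvature or identifiability conditions on
the risk, or conditions on the estimator.

In this work, we prove that the same procedure recovers the significant features
from $O(\log p)$ samples, the optimal order, for networks of any width and depth
whose layers after the first form a Lipschitz map. The number of parameters does
not enter the bound, and the regression function need not be a network. No
irrepresentable, Hessian or {\L}ojasiewicz condition is used. The result covers,
for example, ReLU networks on Gaussian designs with bounded variance inflation
factors. The base estimator is taken where the penalty increases least along a
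grid of regularizing constants, and an example shows that such a search cannot
be replaced by one small constant fixed in advance.
\end{abstract}

\section{Introduction}

A neural network ignores an input when all first-layer weights attached to that
input vanish. This makes the Group Lasso (GL) a natural tool for selecting the
features of a network \citep{scardapane,feng}. Already in linear regression,
however, Lasso selection requires an irrepresentable condition on the design
\citep{zhaoyu,zou}. The usual remedy is a second fit whose penalties are
reweighted by the first \citep{zou,wangleng}. This remedy is known to work for
additive models even when the features outnumber the samples \citep{hhw}.

\citet[Theorem 3.6]{dinhho} carried the two-step procedure,
GroupLasso+AdaptiveGroupLasso (GL+AGL), over to deep networks. They showed that
it is selection consistent for a fixed, correctly specified analytic network.
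Their proof converts small excess risk into small distance from the set of risk
minimizers by {\L}ojasiewicz's inequality. The exponent of that inequality enters
their tuning, and neither the exponent nor the constant is controlled when the
network changes. They left non-analytic networks and the regime $p\gg n$ open.

Subsequent work has reached larger models under additional hypotheses. These
include a restricted Hessian condition \citep{chen}, an identifiability condition
\citep{sun}, local strong convexity \citep{luo}, a {\L}ojasiewicz-type condition
\citep{whm}, and a lower bound on the estimator's own nonzero weights
\citep{tan}. Such hypotheses are hard to check, and a nonsingular Hessian is ruled
out by a single unused neuron.

In this work, we show that GL+AGL needs no information on the geometry of the risk
minimizers. Our main result, Theorem~\ref{thm:main}, gives exact recovery with
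probability $1-\delta$ once $n\ge C\log(5p/\delta)$. The constant $C$ depends on
the signal strength, on the penalty needed to approximate the regression
function, and on the dependence among the features. It depends on neither $p$ nor
the architecture. The theorem allows non-smooth activations, nonparametric
regression functions, discrete or unbounded features, and approximate
optimization. Its assumptions hold in the setting of Dinh and Ho, and their
theorem follows from our bounds.

\section{Feature selection with Lipschitz deep neural networks}

A \emph{network} is a pair $\alpha=(W,g)$, where $W\in\R^{d\times p}$ has columns
$w_1,\dots,w_p$ and $g:\R^d\to\R$ is $1$-Lipschitz for the Euclidean norm. We write
\[
f_\alpha(x)=g(Wx),\qquad L(\alpha)=\sum_{j=1}^p\|w_j\|,\qquad
\supp\alpha=\{j:w_j\ne0\}.
\]
The \emph{head} $g$ contains the first-layer bias and all later layers. A
\emph{model} $\cW$ is any set of such networks that is closed under setting a
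column of $W$ to zero. If the heads of an architecture are $\Lambda$-Lipschitz,
we replace $(W,g)$ by $(\Lambda W,g(\cdot/\Lambda))$. This only rescales the
regularizing constants below.

\begin{Assumption}\label{ass:data}
The data are $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$,
$\E e^{X_j^2}\le2$ for all $j$, and $\E e^{Y^2}\le2$. The regression function
$f^*(x)=\E[Y\mid X=x]$ depends only on $x_S$, for a set
$S\subseteq\{1,\dots,p\}$.
\end{Assumption}

Uniformly sub-Gaussian variables meet these moment bounds after a change of
units. Let $\|\cdot\|_P$ and $\|\cdot\|_n$ be the population and empirical $L^2$
norms, and put
\[
R(\alpha)=\|Y-f_\alpha\|_P^2,\qquad R_n(\alpha)=\|Y-f_\alpha\|_n^2,\qquad
\cE(\alpha)=\|f_\alpha-f^*\|_P^2.
\]
Then $R=R^*+\cE$, where $R^*\le\E Y^2\le\log2$. Likewise $\|X_j\|_P\le1$.

\begin{Assumption}\label{ass:model}
There are $B\ge1$, $\beta\in(0,1]$, $a\ge0$ and a nondecreasing function
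$\omega:[0,\infty)\to[0,\infty]$ with $\omega(0+)=0$ such that the following hold.
\begin{itemize}
\item[(A)] Approximation. Some $\alpha^\circ\in\cW$ has
$\supp\alpha^\circ\subseteq S$, $L(\alpha^\circ)\le B$ and
$\cE(\alpha^\circ)\le a$.
\item[(S)] Significance. If $\alpha\in\cW$ has $w_j=0$ for some $j\in S$, then
$\cE(\alpha)\ge\beta^2$.
\item[(D)] Deletion. For each $\alpha\in\cW$ with $L(\alpha)\le2B$ and each
$j\notin S$, some $\alpha'\in\cW$ has
\[
L(\alpha')\le L(\alpha)-\|w_j\|\qquad\text{and}\qquad
\cE(\alpha')\le\omega(\cE(\alpha)).
\]
\end{itemize}
We say that (D) holds \emph{jointly} if $\alpha'$ can be chosen with support in $S$.
\end{Assumption}

\paragraph{Remarks.}
Condition (S) holds in every model if
$\E\operatorname{Var}(f^*(X)\mid X_{-j})\ge\beta^2$ for all $j\in S$. In
Section~\ref{sec:del} we derive (D) from a property of the design alone, and in
Section~\ref{sec:ex} we verify (A) for ReLU networks. The distribution, the set
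$S$ and the model may all change with $n$.

\begin{Definition}[Feature selection consistency]
An estimator $\alpha_n$ is feature selection consistent if
$\Pb(\supp\alpha_n=S)\to1$.
\end{Definition}

Fix $\gamma>0$. The GL estimator $\hat\alpha_\lambda$ minimizes $R_n+\lambda L$
over $\cW$. Given a base estimate with columns $\hat w_j$, the AGL estimator
$\tilde\alpha$ minimizes $R_n+\zeta M$ over $\cW$, where
\[
M(\alpha)=\sum_{j=1}^p\frac{\|w_j\|}{\|\hat w_j\|^\gamma},
\]
with $0/0=0$ and $t/0=\infty$ for $t>0$. Minimizers need not exist, so we work
with solutions of \emph{accuracy} $\eps$. This means that each objective is within
$\eps$ of its infimum, and that the AGL objective cannot be lowered by setting one
column of $\tilde\alpha$ to zero. Such solutions always exist, since columns can
be zeroed greedily, and exact minimizers are among them.

Given a grid $\lambda_0>\dots>\lambda_K>0$, the \emph{plateau rule} takes as base
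estimate $\hat\alpha_{\lambda_i}$, where
\begin{equation}\label{eq:rule}
i\in\{1,\dots,K\}\quad\text{minimizes}\quad
L(\hat\alpha_{\lambda_i})-L(\hat\alpha_{\lambda_{i-1}}).
\end{equation}

\section{Consistent feature selection via GL+AGL in high dimensions}

As in \citet{dinhho}, we first show that Group Lasso separates the significant
columns from the others, and then that reweighting turns this separation into
exact zeros. In our setting the first step cannot use a distance to the set of
risk minimizers. That set may be empty, and the model need not be compact or
finite-dimensional.

We compare two points of the regularization path instead. Deleting a
non-significant feature from $\hat\alpha_\lambda$ gives a competitor for the GL
problem at a larger constant $\mu$. It follows that the norm of the deleted column
is at most $L(\hat\alpha_\lambda)-L(\hat\alpha_\mu)$, up to a small error. The
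penalty is bounded along the path, so one of these increments must be small.

\subsection{Deleting a feature from a nearly optimal network}\label{sec:del}

Let $\chi:[0,1]\to[0,\infty)$ be nondecreasing with $\chi(0+)=0$. We say that a
set $T$ of features has \emph{overlap} $\chi$ if, for some probability measure $Q$
on $\R^T$,
\[
(P_{X_{T^c}}\otimes Q)(E)\le\chi(P_X(E))\qquad
\text{for all Borel sets }E\subseteq\R^p.
\]
For linear $\chi$ this is Doeblin's minorization condition.

\begin{Lemma}\label{lem:del}
Under Assumption~\ref{ass:data}, suppose that the first-layer bias is
unrestricted, that is, $(W,g)\in\cW$ implies $(W,g(\cdot+b))\in\cW$ for all
$b\in\R^d$. Suppose that every $j\notin S$ lies in a set $T\subseteq S^c$ with
overlap $\chi$. Then (D) holds with
\[
\omega(e)=\sqrt e+100B^2\chi(\sqrt e)^{1/2}\qquad
\text{if }e\le1\text{ and }\chi(\sqrt e)\le\tfrac12,
\]
and $\omega(e)=\infty$ otherwise. If $\chi(t)=\kappa t$, then (D) holds with
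$\omega(e)=\kappa e$. If $T=S^c$, then (D) holds jointly.
\end{Lemma}

\begin{proof}
For $z\in\R^T$, form $\alpha^z$ by zeroing the columns in $T$ and adding
$\sum_{l\in T}z_lw_l$ to the bias. Then $L(\alpha^z)\le L(\alpha)-\|w_j\|$. Let
$r=f_\alpha-f^*$ and $e=\cE(\alpha)$. Since $f^*$ does not depend on $x_T$, we have
$f_{\alpha^z}(x)-f^*(x)=r(x_{T^c},z)=:r_z(x)$. If $\chi(t)=\kappa t$, then
$\int\cE(\alpha^z)\,Q(dz)\le\kappa e$, so some $z$ has
$\cE(\alpha^z)\le\kappa e$.

In general, Markov's inequality gives $\Pb(|r|>e^{1/4})\le\sqrt e$. When
$\omega(e)<\infty$, overlap and Fubini's theorem therefore give a $z$ with
$\Pb(|r_z|>e^{1/4})\le\chi(\sqrt e)\le1/2$. The fourth moments of $X_l$, $Y$ and
$f^*(X)$ are at most $2$. Hence $c=f_{\alpha^z}(0)$ satisfies
$\|r_z-c\|_{L^4}\le2^{1/4}(2B+1)\le4B$. As $|r_z|\le1$ with probability at least
$1/2$, we get $|c|\le1+2^{1/4}\cdot4B\le6B$, and so $\|r_z\|_{L^4}\le10B$. By
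Cauchy--Schwarz, $\E r_z^2\le\sqrt e+100B^2\chi(\sqrt e)^{1/2}$.
\end{proof}

The next Lemma lists situations in which our conditions hold (proof in Appendix).

\begin{Lemma}\label{lem:designs}
\begin{itemize}
\item[(i)] If $\Pb(X_j=z\mid X_{-j})\ge1/\kappa$ almost surely for some $z$, then
$\{j\}$ has overlap $\chi(t)=\kappa t$.
\item[(ii)] Let $X$ be a nondegenerate centered Gaussian vector. If the variance
inflation factor $\operatorname{Var}(X_j)/\operatorname{Var}(X_j\mid X_{-j})$ is
at most $V$, then $\{j\}$ has overlap $\chi(t)=2t^{1/(4V+1)}$.
\item[(iii)] Consider the setting of \citet{dinhho}: $f_\alpha(x)$ is jointly
analytic in $x$ and a finite-dimensional parameter $\alpha$, the parameter ranges
over a centered closed cube, $X$ is bounded and has a density,
$f^*=f_{\alpha^*}$, and $S$ is the set of inputs on which $f^*$ depends. Then
Assumption~\ref{ass:model} holds with $a=0$, and (D) holds jointly with
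$\omega(e)=\kappa e$ for some $\kappa$.
\end{itemize}
\end{Lemma}

\subsection{Group Lasso along its regularization path}

We need a generalization bound that holds for all Lipschitz heads at once (proof
in Appendix).

\begin{Lemma}[Generalization bound]\label{lem:gen}
Under Assumption~\ref{ass:data}, let $k\ge10$ be an integer, $\delta\in(0,1)$, and
\begin{equation}\label{eq:n}
n\ge k^{10}\log(5p/\delta)+k^{3\min(d,k^2)+11}.
\end{equation}
With probability at least $1-\delta$, we have $\max_j\|X_j\|_n\le1$ and
\[
\bigl|\sqrt{R_n(\alpha)}-\sqrt{R(\alpha)}\bigr|\le12(1+L(\alpha))/k
\qquad\text{for every network }\alpha.
\]
\end{Lemma}

For $\eps\in(0,1]$, let $\Omega_\eps$ be the event that $\max_j\|X_j\|_n\le1$ and
$|\sqrt{R_n}-\sqrt R|\le\eps(1+L)/(12B)$ on $\cW$. It has probability at least
$1-\delta$ if \eqref{eq:n} holds with $k\ge144B/\eps$. On $\Omega_\eps$,
\begin{align}
R_n(\alpha)&\ge R^*+\min\{\cE(\alpha),1\}-\eps\,\frac{1+L(\alpha)}{3B}
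&&\text{for all }\alpha\in\cW,\label{eq:low}\\
R_n(\alpha)&\le R^*+\cE(\alpha)+\eps
&&\text{if }L(\alpha)\le2B,\ \cE(\alpha)\le1.\label{eq:up}
\end{align}
To see this, put $c=R^*+\min\{\cE,1\}\le2$ and $t=\eps(1+L)/(12B)$. Then
$(\sqrt c-t)_+^2\ge c-4t$. If $L\le2B$, then also $t\le\eps/4$ and
$(\sqrt c+t)^2\le c+4t$.

We also define the least penalty needed to reach excess risk $e$ using only the
significant features,
\[
\ell(e)=\inf\{L(\alpha):\alpha\in\cW,\ \supp\alpha\subseteq S,\ \cE(\alpha)\le e\}.
\]

\begin{Theorem}[Separation by Group Lasso]\label{thm:gl}
Under Assumptions~\ref{ass:data} and \ref{ass:model}, let $a\le\eps$ and
$4\eps\le\lambda\le\mu\le\beta^2/(8B)$. Let $\hat\alpha_\lambda,\hat\alpha_\mu$
have accuracy $\eps$, and let $\hat w_j$ be the columns of $\hat\alpha_\lambda$.
On $\Omega_\eps$:
\begin{itemize}
\item[(i)] $L(\hat\alpha_\lambda)\le2B$, $\cE(\hat\alpha_\lambda)\le2B\lambda$,
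and $\|\hat w_j\|\ge\beta/2$ for all $j\in S$.
\item[(ii)] For all $j\notin S$,
\[
\|\hat w_j\|\le L(\hat\alpha_\lambda)-L(\hat\alpha_\mu)
+\frac{\omega(2B\lambda)+3\eps}{\mu}.
\]
\item[(iii)] If (D) holds jointly, then
$\|\hat w_j\|\le\ell(\eps)-\ell\bigl(\omega(\cE(\hat\alpha_\lambda))\bigr)+4\eps/\lambda$
for all $j\notin S$.
\end{itemize}
\end{Theorem}

\begin{proof}
Write $\hat L=L(\hat\alpha_\lambda)$ and $\hat\cE=\cE(\hat\alpha_\lambda)$.
Comparing with $\alpha^\circ$ and using \eqref{eq:low} and \eqref{eq:up},
\[
\min\{\hat\cE,1\}+\lambda\hat L-\eps\,\frac{1+\hat L}{3B}\le\lambda B+3\eps.
\]
The map $t\mapsto\lambda t-\eps(1+t)/(3B)$ is strictly increasing, and its value
at $2B$ is at least $2B\lambda-\eps\ge\lambda B+3\eps$. Thus $\hat L\le2B$. The
display now gives
$\min\{\hat\cE,1\}+\lambda\hat L\le\lambda B+4\eps\le2B\lambda\le\beta^2/4$, so
$\hat\cE+\lambda\hat L\le2B\lambda$. Zeroing column $j$ changes the output by at
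most $\|\hat w_j\||x_j|$. For $j\in S$, condition (S) therefore yields
$\beta\le\hat\cE^{1/2}+\|\hat w_j\|\le\beta/2+\|\hat w_j\|$. This proves (i).

Next, every $\alpha\in\cW$ with $L(\alpha)\le2B$ satisfies
\begin{equation}\label{eq:oracle}
\cE(\hat\alpha_\lambda)+\lambda L(\hat\alpha_\lambda)
\le\cE(\alpha)+\lambda L(\alpha)+3\eps.
\end{equation}
This follows from \eqref{eq:low} and \eqref{eq:up} if $\cE(\alpha)\le1$. Otherwise
it holds because the left side is less than $1$. The same inequality holds with
$\mu$ in place of $\lambda$.

Fix $j\notin S$, and obtain $\alpha'$ from $\hat\alpha_\lambda$ by (D). Applying
\eqref{eq:oracle} at level $\mu$ to $\alpha'$ gives
\[
\mu L(\hat\alpha_\mu)\le\omega(2B\lambda)+\mu(\hat L-\|\hat w_j\|)+3\eps,
\]
which is (ii). Finally, since $\ell(\eps)\le B$, \eqref{eq:oracle} implies
\begin{equation}\label{eq:cost}
\hat\cE+\lambda\hat L\le\lambda\ell(\eps)+4\eps.
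\end{equation}
If $\alpha'$ is supported in $S$, then
$\hat L-\|\hat w_j\|\ge L(\alpha')\ge\ell(\omega(\hat\cE))$, and (iii) follows.
\end{proof}

\subsection{Feature selection consistency of GL+AGL}

The second step is deterministic. Its last part is the column-zeroing argument of
\citet{dinhho}. Put $\zeta_0=(\beta/2)^{2+\gamma}/B$.

\begin{Lemma}\label{lem:agl}
Under Assumptions~\ref{ass:data} and \ref{ass:model}, let $a\le\eps\le\beta^2/8$.
Suppose that the base estimate has $L\le2B$, $\|\hat w_j\|\ge\beta/2$ for
$j\in S$, and $\|\hat w_j\|\le\eta$ for $j\notin S$. If
\[
\max\{4\eta^\gamma,\,(2B)^\gamma\eps\}\le\zeta\le\zeta_0,
\]
then on $\Omega_\eps$ every AGL solution of accuracy $\eps$ has support $S$. If
$L\le2B$ on all of $\cW$, the requirement $\zeta\ge(2B)^\gamma\eps$ can be
replaced by $\zeta>0$.
\end{Lemma}

\begin{proof}
We have $\zeta M(\alpha^\circ)\le\zeta_0B(2/\beta)^\gamma=\beta^2/4$. By
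\eqref{eq:up},
\begin{equation}\label{eq:obj}
R_n(\tilde\alpha)+\zeta M(\tilde\alpha)\le R^*+3\eps+\beta^2/4<2.
\end{equation}
Also $\zeta M\ge\zeta(2B)^{-\gamma}L\ge\eps L$. By \eqref{eq:low}, the left side of
\eqref{eq:obj} is thus at least $R^*+\min\{\cE(\tilde\alpha),1\}-\eps$. (If
$L\le2B$ on $\cW$, this follows from \eqref{eq:low} directly.) Hence
$\cE(\tilde\alpha)\le4\eps+\beta^2/4<\beta^2$, and (S) gives
$S\subseteq\supp\tilde\alpha$.

Suppose that $t=\|\tilde w_j\|>0$ for some $j\notin S$. This column contributes at
least $4t$ to $\zeta M(\tilde\alpha)$, so $t\le1/2$ by \eqref{eq:obj}. Zeroing it
raises $\sqrt{R_n}$ by at most $t\|X_j\|_n\le t$. It therefore raises $R_n$ by at
most $2\sqrt2\,t+t^2<4t$ and strictly lowers the objective, a contradiction.
\end{proof}

We can now state the main theorem.

\begin{Theorem}[Feature selection consistency of GL+AGL]\label{thm:main}
Let Assumptions~\ref{ass:data} and \ref{ass:model} hold, let $\gamma>0$, and choose
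the base estimate by the plateau rule \eqref{eq:rule}.
\begin{itemize}
\item[(i)] Let the grid and $\zeta$ satisfy
\begin{equation}\label{eq:tuning}
\lambda_0\le\frac{\beta^2}{8B},\qquad
\omega(2B\lambda_i)\le\frac{\lambda_{i-1}}{K}\quad(1\le i\le K),\qquad
4\Bigl(\frac{4B}{K}\Bigr)^{\gamma}\le\zeta\le\zeta_0.
\end{equation}
Put $\eps=\lambda_K/(4K^{1+\gamma})$ and $k=\lceil144B/\eps\rceil$. If
$a\le\eps$, all solutions have accuracy $\eps$, and \eqref{eq:n} holds, then
\[
\Pb(\supp\tilde\alpha=S)\ge1-\delta.
\]
In particular, there are a grid and constants $\zeta,\eps,C>0$, all depending
only on $(B,\beta,\omega,\gamma)$, for which $n\ge C\log(5p/\delta)$ suffices.

\item[(ii)] Suppose that $B,\beta,\omega$ do not depend on $n$, and that
$\omega(e)=O(e^c)$ as $e\to0$ for some $c>0$. Suppose that $a$ and the accuracy
are at most $(\log n)^{-1/2}$. Let $K$ be the largest integer with
$K^{K+2}\le\log\log\bigl(n/\log(5p)\bigr)$, and take
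\[
\lambda_i=\exp(-K^{i+1}),\qquad\zeta=K^{-\gamma/2}.
\]
Then GL+AGL is feature selection consistent whenever $\log p=o(n)$. Its error
probability is at most $e^{-\sqrt n}$ for all large $n$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) By Lemma~\ref{lem:gen}, $\Pb(\Omega_\eps)\ge1-\delta$. On this event,
Theorem~\ref{thm:gl} applies at every grid point. The $K$ increments in
\eqref{eq:rule} sum to $L(\hat\alpha_{\lambda_K})-L(\hat\alpha_{\lambda_0})\le2B$,
so the selected increment is at most $2B/K$. Theorem~\ref{thm:gl}(ii), with
$\lambda=\lambda_i$ and $\mu=\lambda_{i-1}$, gives
\[
\max_{j\notin S}\|\hat w_j\|\le\frac{2B}{K}+\frac1K+\frac{3}{4K}\le\frac{4B}{K}.
\]
Moreover, $\eps\le\beta^2/8$ and $(2B)^\gamma\eps\le(2B/K)^\gamma\le\zeta$. So
Lemma~\ref{lem:agl} applies with $\eta=4B/K$. To satisfy \eqref{eq:tuning}, take
$\zeta=\zeta_0$, take $K$ large, and choose the $\lambda_i$ successively using
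$\omega(0+)=0$. Then $C=2k^{3k^2+11}$ works for every $d$.

(ii) Put $N=n/\log(5p)$. Then $N\to\infty$ and $K\to\infty$. Since
$\lambda_i=\lambda_{i-1}^K$ and $\lambda_{i-1}\le e^{-K}$, we have
$\omega(2B\lambda_i)/\lambda_{i-1}=O(e^{-K})$ uniformly in $i$ once $cK\ge2$.
Hence \eqref{eq:tuning} holds for large $n$. Also
$\log k\le2K^{K+1}\le(2/K)\log\log N$ for large $n$, so $k=(\log N)^{o(1)}$. It
follows that $\eps\ge1/k\ge(\log n)^{-1/2}$ eventually. With
$\delta=e^{-\sqrt n}$, the right side of \eqref{eq:n} is at most
$N^{o(1)}(n/N+\sqrt n+1)=o(n)$. Now apply (i).
\end{proof}

The tuning in (ii) involves only $n$, $p$ and $\gamma$. If the regression problem
on $S$ is held fixed while $p$ grows, the search over a grid can be omitted.

\begin{Corollary}\label{cor:single}
Under Assumptions~\ref{ass:data} and \ref{ass:model}, suppose that (A) holds for
every $a>0$, that (D) holds jointly, and that $B,\beta,\omega,\ell$ do not depend
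on $n$. Let $\eps_n\to0$ satisfy $\Pb(\Omega_{\eps_n})\to1$, which is possible
when $\log p=o(n)$, and use solutions of accuracy $\eps_n$. If $\lambda_n\to0$ and
$\eps_n/\lambda_n\to0$, then GL+AGL with base estimate $\hat\alpha_{\lambda_n}$ is
feature selection consistent for every $\zeta\in(0,\zeta_0]$, and for every
$\zeta_n$ that tends to zero slowly enough.
\end{Corollary}

\begin{proof}
The function $\ell$ is nonincreasing and at most $B$ on $(0,\infty)$, so it has a
finite limit at $0+$. Therefore
$\eta_n=\bigl(\ell(\eps_n)-\ell(\omega(2B\lambda_n))\bigr)_++4\eps_n/\lambda_n\to0$.
Apply Theorem~\ref{thm:gl}(i), (iii) and Lemma~\ref{lem:agl}.
\end{proof}

\paragraph{Remark.}
We also recover the polynomial tuning of \citet{dinhho}. In their setting, take
$B\ge\max_{\cW}L$. Their Lemma 3.3 states that
$\sup_{\cW}|R_n-R|=O(n^{-1/2}\log n)$ with probability $1-\delta$. Since $R^*>0$
there, we may take $\eps$ of this order. Their Lemma 3.2 bounds the distance from
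$\alpha$ to $\{\cE=0\}$ by $C\cE(\alpha)^{1/\nu}$, with $\nu\ge2$. Zeroing the
non-significant columns of a nearest minimizer gives
$\ell(\eps)-\ell(e)\le C'e^{1/\nu}$. As $\hat L\ge\ell(\kappa\hat\cE)$,
\eqref{eq:cost} yields $\hat\cE^{1/\nu}=O(\lambda^{1/(\nu-1)}+\eps^{1/\nu})$. For
$\lambda\asymp n^{-1/4}$, Theorem~\ref{thm:gl}(iii) then gives
$\eta=O(n^{-1/(4\nu-4)}\log n)$. By Lemma~\ref{lem:agl}, every $\zeta_n\to0$ that
exceeds $n^{-\gamma/(4\nu-4)}$ by a power of $n$ gives consistency. This is their
Theorem 3.6.

\subsection{Examples and lower bounds}\label{sec:ex}

Let $s=|S|$. We describe two ReLU models to which Lemma~\ref{lem:del} applies. The
results stated in this subsection are proved in the Appendix.

\begin{Lemma}\label{lem:relu}
Let Assumption~\ref{ass:data} hold, and let $C_*>0$.
\begin{itemize}
\item[(i)] Consider fully connected ReLU networks with any hidden widths
$d_1,\dots,d_D$, with weights after the first layer in $[-A,A]$, and with all
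other parameters unrestricted. Normalize by $\Lambda=A^D\sqrt{d_1}\,d_2\cdots d_D$.
Suppose that $f^*(x)=c+\int\sigma\,(v\cdot x_S+t)_+\,d\pi(\sigma,v,t)$ for a
probability measure $\pi$ on $\{\sigma=\pm1,\ \|v\|_1+|t|\le C_*\}$. Then (A)
holds with $B=\max\{1,\sqrt s\,C_*\}$ and $a=2C_*^2/d_1$.
\item[(ii)] Consider a linear layer of width $d\ge s$, followed by any ReLU
network that computes a $1$-Lipschitz function. If $f^*$ is $C_*$-Lipschitz, then
(A) holds with $B=\max\{1,sC_*\}$ for every $a>0$.
\end{itemize}
\end{Lemma}

The class in (i) contains all sufficiently smooth functions on a cube
\citep{klusowski}. Take either model, with $d_1\ge\log n$ in case (i), and either
design of Lemma~\ref{lem:designs}(i)--(ii). If $s$, $C_*$, $1/\beta$ and $\kappa$
or $V$ stay bounded, Theorem~\ref{thm:main}(ii) gives consistency whenever
$\log p=o(n)$, however fast the depth and widths grow.

For smooth regression functions, the tuning can be polynomial and the signal may
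decay polynomially.

\begin{Corollary}\label{cor:smooth}
Under Assumption~\ref{ass:data}, take the model of Lemma~\ref{lem:relu}(ii) with
$d\ge s\ge1$ fixed. Suppose that $X_S$ takes values in $[-\frac12,\frac12]^s$ and
has a density bounded below there, that $f^*$ and $\nabla f^*$ are Lipschitz on
this cube, and that $S^c$ has overlap $\kappa t$, all with constants independent
of $n$. Let $\gamma=1$ and
\[
\lambda_n=\bigl(\log(np)/n\bigr)^{1/(6d+22)},\qquad
\zeta_n=\lambda_n^{1/(5d+8)}.
\]
If (S) holds with $\beta_n^3/\zeta_n\to\infty$, then GL+AGL with base estimate
$\hat\alpha_{\lambda_n}$ and accuracy $\lambda_n^2$ is feature selection consistent.
\end{Corollary}

The order $\log p$ in Theorem~\ref{thm:main} is optimal, by a standard argument.
Let $X_1,\dots,X_p,\xi$ be independent $\mathcal N(0,1/8)$ variables and let
$Y=X_J+\xi$. Our assumptions hold for the linear model with $B=1$, $a=0$,
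$\beta^2=1/8$ and $\omega(e)=e$. Distinct values of $J$ give laws at
Kullback--Leibler divergence $1$. By Fano's inequality, every procedure has
success probability at most $(n+\log2)/\log p$ for some $J$.

The last result explains the role of the grid. Let $X_1,X_2,\xi$ be independent
and uniform on $\{\pm1\}$, $\{0,\pm\frac12\}$ and $\{0,1\}$, respectively, and let
$X_3=\xi(4X_1+8X_2)$. With $\phi(h)=(\sqrt{1+h^2}-1)/2$, consider the analytic
two-neuron model
\[
f_W(x)=\theta\tanh(u\cdot x)+\phi(v\cdot x),\qquad
Y=f^*(X)=\theta\tanh(AX_1)+\phi\bigl(b(X_1+X_2)\bigr).
\]
Here $u,v\in\R^3$ are the rows of $W$, and $\theta$ is fixed.

\begin{Proposition}\label{prop:fail}
There is an absolute constant $b>0$ such that the following holds for all $A\ge82$
and $\theta\in(0,\frac12]$. After a change of units by an absolute factor,
Assumptions~\ref{ass:data} and \ref{ass:model} hold with $S=\{1,2\}$, $B=A+1$,
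$a=0$, $\omega(e)=2e$ and an absolute constant $\beta$. Nevertheless, if
\[
e^{-A/4}\le\lambda/\theta^2\le10^{-3},
\]
then GL+AGL, computed exactly with $R$ in place of $R_n$, fails to select $S$ for
every $\zeta>0$ and $\gamma>0$.
\end{Proposition}

Thus, even with infinite data, each small $\lambda$ fails on some problem with
$B=83$. Moreover, a grid of small constants can serve all problems with a given
large $B$ only if $\lambda_0/\lambda_K$ is exponential in $B$.

\section{Conclusions and Discussions}

We have shown that GL+AGL selects the significant features from $O(\log p)$
samples, uniformly over Lipschitz architectures that approximate the regression
function with bounded penalty. The proof uses only the cost of deleting a feature
and the boundedness of the penalty along the path.

\subsection{Comparison to related works}

The estimator and the two-step plan are those of \citet{dinhho}.
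Theorem~\ref{thm:main} removes their assumptions of analyticity, fixed
architecture, fixed $p$, exact specification and bounded continuous inputs.
\citet{whm} allow growing networks in a generative model, but assume a
{\L}ojasiewicz-type condition and $p=o(\log^cn)$ with $c<1$, and select by
thresholding. \citet{luo} treat concave penalties in high dimensions. They assume
local strong convexity, bounded third derivatives and finitely many classes of risk
minimizers. \citet{chen} require a restricted Hessian condition, and the Bayesian
result of \citet{sun} requires a sparse network and an identifiability condition.
Theorem 1 of \citet{tan} allows exponentially large $p$. Among its hypotheses is a
lower bound on the penalty of the estimator's non-significant weights when they
are nonzero. By contrast, Lemmas~\ref{lem:del}, \ref{lem:designs} and
\ref{lem:relu} reduce our hypotheses to properties of the design and of $f^*$.
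Nonparametric selection in high dimensions is also possible by procedures that do
not train a penalized network \citep{comminges,du}.

Several of our tools have precedents. Locating a parameter at which a bounded
monotone quantity changes slowly is the idea of the monotonicity trick of
\citet{struwe}, and the rule \eqref{eq:rule} resembles the quasi-optimality
criterion of \citet{tikhonov}. Lemma~\ref{lem:gen} uses Maurey's sampling argument
\citep{pisier}, which \citet{bartlett} applied to $(2,1)$-norms of weight
matrices. Size-independent bounds that treat later layers as an arbitrary
Lipschitz map appear in \citet{golowich} and \citet{magen}. The proof of
Lemma~\ref{lem:designs}(iii) is a one-parameter form of the factorization used in
singular learning theory \citep{watanabe}. To our knowledge, the bound of
Theorem~\ref{thm:gl}(ii) and its use for selection are new.

\subsection{Future works}

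The constant $C$ in Theorem~\ref{thm:main} is very large, and the tuning in part
(ii) is of asymptotic interest only. Proposition~\ref{prop:fail} shows that some
exponential dependence on $B$ is inherent in the tuning, but we have not found the
best dependence on $B$ and $\beta$. In particular, the theorem does not cover
polynomially many significant features, which some of the works above allow under
their stronger hypotheses. We also assume that the objectives are minimized
globally up to a small error. Whether gradient methods reach this accuracy is a
separate question.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:designs}}

(i) Take $Q$ to be the point mass at $z$.

(ii) Given $X_{-j}$, the law of $X_j$ is $\mathcal N(m,\tau^2)$, where $m$ is a
centered Gaussian variable with $\E m^2\le V\tau^2$, and $V\ge1$. Take
$Q=\mathcal N(0,\tau^2)$, and let $\rho$ be the density of $P_{X_{-j}}\otimes Q$
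with respect to $P_X$. For $q=1+1/(4V)$,
\[
\E\rho^q=\E\exp\frac{q(q-1)m^2}{2\tau^2}
\le\bigl(1-q(q-1)V\bigr)^{-1/2}\le(11/16)^{-1/2}<2.
\]
H\"older's inequality gives $\E[\rho\mathbf 1_E]\le2P_X(E)^{1/(4V+1)}$.

(iii) All vectors $WX$ lie in a fixed ball, on which the heads are uniformly
Lipschitz. Composing the heads with the projection onto this ball and normalizing
puts the model in our framework. Let $\alpha_S$ be $\alpha$ with the columns
outside $S$ set to zero, so that $f_{\alpha_S}(x)=f_\alpha(x_S,0)$. Then (A) holds
with $\alpha^\circ=\alpha^*_S$. A nonzero analytic function vanishes only on a
Lebesgue null set, so $\cE(\alpha)=0$ forces $f_\alpha\equiv f^*$. For $j\in S$,
the continuous function $\cE$ is therefore positive on the compact set
$\{w_j=0\}$. This gives (S).

For (D), we show that $\cE(\alpha_S)\le\kappa\cE(\alpha)$ on $\cW$ for some
$\kappa$. Both $\cE(\alpha)$ and $\cE(\alpha_S)$ are analytic in $\alpha$, because
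$X$ is bounded. If no $\kappa$ exists, the semianalytic set
\[
Z=\{(\alpha,t):\alpha\in\cW,\ t>0,\ \cE(\alpha)<t\,\cE(\alpha_S)\}
\]
has a point $(\alpha_0,0)$ in its closure. By the curve selection lemma
\citep{loj}, every point in the closure of a semianalytic set is the value at
$\tau=0$ of an analytic arc that lies in the set for small $\tau>0$. Take such an
arc $(\alpha(\tau),t(\tau))$, and put $F(\tau,x)=f_{\alpha(\tau)}(x)-f^*(x)$. On
$Z$ we have $\cE(\alpha_S)>0$, so $F\not\equiv0$. Hence
$F(\tau,x)=\tau^mF_m(x)+O(\tau^{m+1})$ uniformly on compact sets, for some $m\ge0$
and some analytic $F_m\not\equiv0$. Consequently
\[
\cE(\alpha(\tau))=\tau^{2m}\bigl(\|F_m\|_P^2+o(1)\bigr),\qquad
\cE(\alpha(\tau)_S)=\E F(\tau,(X_S,0))^2=O(\tau^{2m}).
\]
Since $\|F_m\|_P>0$ and $t(\tau)\to0$, this contradicts the definition of $Z$.
\qed

\subsection{Proof of Lemma~\ref{lem:gen}}

Put $u=\log(5p/\delta)$, $m=k^2$ and $d'=\min(d,m)$. Let $\bar Z$ denote a
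variable $Z$ clipped to $[-k,k]$.

\emph{Clipping.} Let $Z$ be one of $X_1,\dots,X_p,Y$, and let
$U=Z^2\mathbf 1\{|Z|>k\}\ge(Z-\bar Z)^2$. Then
$\E e^{U/2}\le1+2e^{-k^2/2}\le e^{1/(2k^2)}$, so $\E U\le k^{-2}$. By Chernoff's
bound, the sample mean of $U$ exceeds $k^{-2}+2u/n$ with probability at most
$e^{-u}$. Likewise, $\|Z\|_n^2$ exceeds $\log2+u/n$ with probability at most
$e^{-u}$. Outside an event of probability $2(p+1)e^{-u}$, all these variables
therefore satisfy
\begin{equation}\label{eq:clip}
\|Z\|\le1\quad\text{and}\quad\|Z-\bar Z\|\le\sqrt2/k
\qquad\text{in both norms }\|\cdot\|_P,\ \|\cdot\|_n.
\end{equation}

\emph{A finite family of statistics.} Let $\Theta$ be a $1/k$-net of the unit ball
of $\R^{d'}$ with at most $(3k)^{d'}$ points. Let $\pi$ round the ball of radius
$k$ in $\R^{d'}$ to a $1/k$-net with at most $(3k^2)^{d'}$ points. Both nets are
taken inside the respective balls. Let $\pi_0$ round $[-k,k]$ to the nearest
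multiple of $1/k$. For indices $j_1,\dots,j_m$ and
$\theta_1,\dots,\theta_m\in\Theta$, define
\[
(T,T_0)=\Bigl(\pi\Bigl(\frac1m\sum_{i=1}^m\theta_i\bar X_{j_i}\Bigr),\
\pi_0(\bar Y)\Bigr).
\]
Each such statistic takes at most $D=(3k^2)^{d'+1}\le k^{3d'+3}$ values. There are
at most $p^m(3k)^{md'}\le p^me^D$ of them. Apply Hoeffding's inequality to every
set of values of every statistic. The empirical and population laws of all the
statistics are then within $k^{-4}$ in total variation, except with probability
\[
p^me^{D}2^D\exp(-2nk^{-8})\le e^{-u}.
\]
Here we used $nk^{-8}\ge mu+D$, which follows from \eqref{eq:n}. The total failure
probability is at most $(2p+3)e^{-u}\le\delta$. Fix a sample outside the failure
events.

\emph{Sparsification.} Fix $\alpha=(W,g)$ and write $L=L(\alpha)$. If $L>0$, draw
$j_1,\dots,j_m$ independently with probabilities $\|w_j\|/L$, and put
$v_i=w_{j_i}/\|w_{j_i}\|$. For each $x$, the expectation over these draws satisfies
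\[
\E\Bigl\|Wx-\frac Lm\sum_iv_ix_{j_i}\Bigr\|^2\le\frac Lm\sum_j\|w_j\|x_j^2.
\]
Integrate against the sum of the population and empirical laws. By
\eqref{eq:clip}, some draw has error at most $\sqrt2L/k$ in both $L^2$ norms.

The $v_i$ lie in the image of a linear isometry $\iota:\R^{d'}\to\R^d$. Choose
$\theta_i\in\Theta$ with $\|v_i-\iota\theta_i\|\le1/k$. Replacing $v_i$ by
$\iota\theta_i$, clipping the $X_{j_i}$, and rounding add errors of at most $L/k$,
$\sqrt2L/k$ and $L/k$. So $WX$ is within $5L/k$ of $L\,\iota T$ in both norms. If
$L=0$, this holds for any $T$. Also, $Y$ is within $2/k$ of $T_0$. Since $g$ is
$1$-Lipschitz, $F=T_0-g(L\,\iota T)$ is within $5(1+L)/k$ of $Y-f_\alpha(X)$ in
both norms.

\emph{Coupling.} The values of $F$ lie in an interval of length $2k(1+L)$. The two
laws of $(T,T_0)$ can be coupled to disagree with probability at most $k^{-4}$.
Hence $\bigl|\|F\|_n-\|F\|_P\bigr|\le2k(1+L)k^{-2}$. The three errors add up to
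$12(1+L)/k$. \qed

\subsection{Proof of Lemma~\ref{lem:relu}}

(i) The matrix after hidden layer $l$ has operator norm at most
$A\sqrt{d_ld_{l+1}}$, where $d_{D+1}=1$. The product of these bounds is $\Lambda$.
Let $m=d_1$. Each integrand has $\|\cdot\|_P$-norm at most $C_*$. Sampling $m$
times from $\pi$ therefore gives a function
\[
f_m(x)=c+\frac1m\sum_{i=1}^m\sigma_i(v_i\cdot x_S+t_i)_+
\qquad\text{with}\qquad\|f_m-f^*\|_P^2\le C_*^2/m.
\]
Let unit $i$ of the first layer compute $(v_i\cdot x_S+t_i)_+/(\Lambda\sqrt m)$.
Give all its outgoing connections the weight $A\sigma_i$, and give all later
connections the weight $A$. If $D=1$, a suitable output bias yields $f_m$. If
$D>1$, choose the second-layer biases so that each second-layer unit computes
$A\sqrt m\,(f_m+H)_+/\Lambda$, where $H$ is a constant. With zero biases, the
remaining layers multiply this by $Ad_2\cdots Ad_D$ and give $(f_m+H)_+$. The
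output bias $-H$ yields $\max\{f_m,-H\}$, whose excess risk is at most $2C_*^2/m$
for large $H$. After normalization,
\[
L=\sum_{j\in S}\Bigl(\frac1m\sum_iv_{ij}^2\Bigr)^{1/2}\le\sqrt s\,C_*.
\]

(ii) Let $Wx=(C_*x_S,0)$. Then $L=sC_*$ and $f^*(x)=g(Wx)$ for a $1$-Lipschitz $g$.
For finitely many points $h_i$ and unit vectors $e_l$, the function
\[
h\mapsto\min_i\bigl\{g(h_i)+\max_l\,e_l\cdot(h-h_i)\bigr\}
\]
is $1$-Lipschitz and is computed by a ReLU network. Suitable choices converge to
$g$ locally uniformly. Dominated convergence gives convergence in $L^2$ under the
law of $WX$. \qed

\subsection{Proof of Corollary~\ref{cor:smooth}}

Constants below do not depend on $n$. By Lemmas~\ref{lem:relu}(ii) and
\ref{lem:del}, (A) holds for all $a>0$ with a fixed $B$, and (D) holds jointly
with $\omega(e)=\kappa e$. We claim that
\begin{equation}\label{eq:holder}
\ell(\eps)\le\ell(e)+Ce^{1/(4s+8)}\qquad
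\text{for all }\eps>0\text{ and all small }e>0.
\end{equation}
Let $\alpha$ be supported in $S$, with $L(\alpha)\le2B$ and $\cE(\alpha)\le e$.
Put $h=e^{1/(2s+4)}$. The function $f_\alpha-f^*$ is Lipschitz and the density is
bounded below. Integrating near a maximum of $|f_\alpha-f^*|$ therefore gives
$|f_\alpha-f^*|\le Ce^{1/(s+2)}=Ch^2$ on the cube.

Given $x$ in the cube and a unit vector $v\in\R^s$, choose $x'$ within
$\sqrt s\,h$ of $x$ such that $x'$ and $x'+hv$ lie in the cube. If $W_S$ denotes
the columns of $W$ in $S$, then
\[
|\nabla f^*(x)\cdot v|\le h^{-1}|f^*(x'+hv)-f^*(x')|+Ch
\le\|W_Sv\|+C_1h\le\|W'v\|,
\]
where $W'=\bigl((1+h)W_S^\top W_S+2C_1^2hI_s\bigr)^{1/2}$. Thus
$|f^*(x)-f^*(y)|\le\|W'(x-y)\|$ on the cube. By Lipschitz extension,
$f^*(x)=g'(W'x)$ there for a $1$-Lipschitz $g'$. Each column norm of $W'$ exceeds
that of $W_S$ by at most $C\sqrt h$. Padding $W'$ with zero rows and approximating
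$g'$ as in Lemma~\ref{lem:relu}(ii) proves \eqref{eq:holder}.

The hypothesis forces $\lambda_n\to0$. For large $n$, \eqref{eq:n} holds with
$k=\lfloor\lambda_n^{-2}/2\rfloor$ and $\delta=1/n$. So we may take
$\eps=144B/k$, which lies between $\lambda_n^2$ and $C\lambda_n^2$. Since
$\lambda_n=o(\beta_n^2)$, Theorem~\ref{thm:gl} applies. With \eqref{eq:holder} it
gives $\eta=O(\lambda_n^{1/(4s+8)})=o(\zeta_n)$. As $\eps=o(\zeta_n)$ and
$\zeta_n=o(\beta_n^3)$, Lemma~\ref{lem:agl} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

The law of $X$ is symmetric, $\tanh$ is odd and $\phi$ is even. Hence
$\cE=\theta^2E_1(u)+E_2(v)$, where, with $H=X_1\,(u\cdot X)$,
\[
E_1(u)=\E(\tanh A-\tanh H)^2,\qquad
E_2(v)=\E\bigl(\phi(v\cdot X)-\phi(b(X_1+X_2))\bigr)^2.
\]

\emph{The assumptions.} Take $b\le1/2$. The head is $1$-Lipschitz, $X$ and $Y$ are
bounded by absolute constants, and the true network has $L\le A+2b\le A+1$.
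Zeroing $w_3$ gives excess risk $\E[(f_W-f^*)^2\mid\xi=0]\le2\cE$, which is (D).
If $w_1=0$ or $w_2=0$, then on $\{\xi=0\}$ the term $\phi(v\cdot X)$ depends on
only one of $X_1,X_2$, whereas $\phi(b(X_1+X_2))$ depends on both. So $E_2(v)$ is
at least a positive constant depending only on $b$. This is (S).

\emph{The first step.} Let $(u,v)$ minimize $\cE+\lambda L$. Put $\tau=10^{-3}$ and
$\lambda'=\lambda/\theta^2$. Comparison with $(u,0)$ gives $E_2(v)\le E_2(0)$, so
$\|\phi(v\cdot X)\|_P\le2\phi(3b/2)$. The finitely many values of $X$ span $\R^3$.
We can therefore fix $b$ so small that this forces $\|v\|\le\tau$.

Let $t=\frac14\log(1/\lambda')\le A/16$. Then $E_1(t,0,0)\le4e^{-4t}=4\lambda'$.
Comparison with $((t,0,0),v)$ gives
\[
E_1(u)+\lambda'\|u\|_1\le\lambda'(t+5)<0.007.
\]
Hence $|H|\le8\|u\|_1\le A/2+40\le A-1$. Also $H=u_1$ with probability at least
$1/6$, so $|\tanh A-\tanh u_1|<0.21$ and $u_1>1$.

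For $h\le A-1$, the function
\[
\psi(h)=\frac{2(\tanh A-\tanh h)}{\cosh^2h}=\frac{2\sinh(A-h)}{\cosh A\,\cosh^3h}
\]
is positive, and $|(\log\psi)'|\le\coth1+3<5$. Let
$G_j=-\partial E_1/\partial u_j=\E[\psi(H)X_1X_j]$. Optimality gives
$|G_j|\le\lambda'$, and $G_j=\lambda'u_j/\|w_j\|$ when $w_j\ne0$. Since
$|G_2|\le G_1/2\le\lambda'/2$, we have $|u_2|\le\|w_2\|/2$. Together with
$|v_2|\le\tau$, this gives $\|w_2\|\le2\tau$ and $|u_2|\le\tau$.

Suppose that $|u_3|\le2\tau$. Then $|H-u_1|\le17\tau$, so
$e^{-85\tau}\le\psi(H)/\psi(u_1)\le e^{85\tau}$. The variable $X_1X_3$ is
nonnegative with mean $2$. Therefore
\[
G_3\ge2e^{-170\tau}G_1\ge\frac{2e^{-170\tau}}{\sqrt{1+\tau^2}}\,\lambda'>\lambda',
\]
a contradiction. Thus $\|w_2\|<\min\{\|w_1\|,\|w_3\|\}$ for the base estimate.

\emph{The second step.} If the base estimate has $w_2=0$, feature $2$ is excluded.
Otherwise the adaptive weights $c_j=\|w_j\|^{-\gamma}$ are finite and
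$c_2>\max\{c_1,c_3\}$. Suppose that an AGL minimizer has support $\{1,2\}$. At this
point $\nabla_{w_j}R=\E[\Gamma X_j]$, where $\Gamma=2(f_W-f^*)\nabla g(WX)$ depends
only on $(X_1,X_2)$. Since $\E[X_3\mid X_1,X_2]=2X_1+4X_2$, we get
$\nabla_{w_3}R=2\nabla_{w_1}R+4\nabla_{w_2}R$. Optimality requires
$\|\nabla_{w_j}R\|=\zeta c_j$ for $j=1,2$, and $\|\nabla_{w_3}R\|\le\zeta c_3$. But
then
\[
\zeta c_3\ge\|\nabla_{w_3}R\|\ge\zeta(4c_2-2c_1)>2\zeta c_2,
\]
which is impossible. \qed

\end{document}
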